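\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[noend]{algpseudocode}
\usepackage{algorithm}
\usepackage{fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cZ}{\mathcal{Z}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\title{Deterministic Coresets for SVD on Infinite Streams}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An $\epsilon$-coreset for Singular Value Decomposition (SVD) is a small weighted subset of the rows of a matrix that preserves, to a factor $1\pm\epsilon$, the sum of squared distances to every hyperplane.
Braverman, Feldman, Lang, Rus and Statman maintain one over an infinite stream in $\R^d$ with $O(d\log^2 d/\epsilon^2)$ rows, but each of their answers may be wrong with some probability.
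To be right on \emph{every} prefix, known methods need either memory that grows with the stream or about $d^2$ rows.
We give a deterministic algorithm that is right on every prefix and never uses more than $O(d\log^2(db/\epsilon)/\epsilon^2)$ rows of space, provided each row is a real multiple of a vector of $b$-bit integers.
The bound does not depend on the length of the stream, the multipliers, or the condition number.
We also prove that precision must enter the bound.
For constant $\epsilon$, the factor $\log^2 b$ is optimal up to $(\log\log b)^2$ over a wide range of $b$, and with unlimited precision a deterministic algorithm must retain $\Omega(d^{5/3}/\log^{2/3}d)$ rows.
\end{abstract}

\section{Introduction}

A coreset replaces a large dataset by a few weighted points on which the same problem can be solved.
For SVD the points are the rows of a matrix with $d$ columns.
It is useful for the coreset to consist of actual rows.
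In a document-term matrix, for example, it is then a short list of documents, as sparse as the input.
Offline, $O(d/\epsilon^2)$ rows suffice~\cite{BSS12}.

We consider rows that arrive in a stream with no end.
Braverman, Feldman, Lang, Rus and Statman~\cite{BFLRS20} showed that space independent of the number $n$ of rows is enough.
At any given time, with probability $1-\delta$, their algorithm holds an $\epsilon$-coreset and uses $O(d\epsilon^{-2}(\log^2 d+\log\frac1\delta))$ rows.
An infinite stream has infinitely many prefixes, however, so no value of $\delta$ turns this into a guarantee for the whole run.
The guarantee also does not cover rows that depend on earlier outputs.

We remove the failure probability, at essentially the same cost in space, for all data of bounded precision.
Call a stream \emph{$b$-bit} if each row is given as an arbitrary real multiple of an integer vector with entries in $[-2^b,2^b]$.
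Word counts, normalized word counts, and rows in any fixed floating-point format are examples.

\begin{theorem}[Main Theorem]\label{thm:intro}
There is a deterministic algorithm that, after every row of an infinite $b$-bit stream in $\R^d$, holds a weighted subset of the input that is an $\epsilon$-coreset for SVD.
Its space is $m=O(d\log^2(db/\epsilon)/\epsilon^2)$ at all times, and its worst-case update time is $O(d^2+m)$.\footnote{As in~\cite{BFLRS20}, the unit of space and of time is one row of $d$ real numbers, and arithmetic, including eigendecomposition in cubic time, is exact. We also use $\exp$, $\log$ and floor. All auxiliary data is counted in the space.}
\end{theorem}

For $b,1/\epsilon\le \mathrm{poly}(d)$ the space is $O(d\log^2d/\epsilon^2)$.
To our knowledge, the best earlier bound valid at all times of an infinite stream was $O(d^2)$.
Unlike the theorem of~\cite{BFLRS20}, Theorem~\ref{thm:intro} does not cover arbitrary real vectors.
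Our second result shows that no deterministic algorithm with comparable space can cover them.

\begin{theorem}\label{thm:introlower}
Fix $\epsilon\in(0,1/2]$, and consider a deterministic algorithm that maintains an $\epsilon$-coreset from the input rows it retains.
If $d\le b\le\exp(d^{1/4})$, it retains $\Omega(d\log^2b/(\log\log b)^2)$ rows on some $b$-bit stream.
If $b$ is unrestricted, it retains $\Omega(d^{5/3}/\log^{2/3}d)$ rows on some stream.
\end{theorem}

For small $b$ we do not determine whether the factor $\log^2d$ is needed.

\section{Prior Work}

\begin{center}
\begin{tabular}{|c|c|c|c|}
\hline
Work & Deterministic & Independent of $n$ & Space In Rows\\
\hline
\cite{BFLRS20} & No & Yes & $O(d\epsilon^{-2}(\log^2d+\log\frac1\delta))$\\
\cite{KPPS17} & No & Yes & $O(d\epsilon^{-2}\log d)$\\
\cite{GKPZZ26} & No & No & $O(d\epsilon^{-2}\log^2n)$\\
\cite{CWXZ25} (graphs) & No & No & $d\epsilon^{-2}\,\mathrm{poly}(\log\log n)$\\
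\cite{BDM20} & Yes & No & $d\epsilon^{-2}\,\mathrm{poly}(\log n)$\\
\cite{MJF19} & Yes & Yes & $O(d^2)$\\
Theorem~\ref{thm:intro} & Yes & Yes & $O(d\epsilon^{-2}\log^2(db/\epsilon))$\\
\hline
\end{tabular}
\end{center}

The closest results are~\cite{BFLRS20} and the earlier resparsification algorithm of Kyng, Pachocki, Peng and Sachdeva~\cite{KPPS17}.
The latter stores fewer rows than we do, by a logarithmic factor, but its guarantee also holds only with high probability at a fixed time.
Carath\'eodory's theorem gives exact coresets with $O(d^2)$ rows at all times; see Maalouf, Jubran and Feldman~\cite{MJF19}.

Online row sampling~\cite{CMP16} can be derandomized~\cite{BDM20} and withstands adaptive inputs~\cite{GKPZZ26}.
Its size grows with the condition number or, for polynomially bounded integer entries as in the table, with $n$~\cite{WY22}.
Following it by merge-and-reduce makes the growth doubly logarithmic~\cite{CWXZ25}.
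This is better than our bound on short streams, but it is unbounded on infinite ones.
Wang, Woodruff, Xie and Zhou~\cite{WWXZ26} use a number of $\Theta(\log n)$-bit words that is independent of $n$.
Their algorithm is randomized and stores rounded rows.

\section{Our Techniques}

On a stream of bounded length $N$, we repeatedly take two rows of low sensitivity, discard one, and double the weight of the other.
A trace-exponential potential makes the choice, in the manner of Wigderson and Xiao~\cite{WX08} and Zouzias~\cite{Z12}.
This keeps $O(r\epsilon^{-2}\log^2(dN))$ rows for input of rank $r$.
The main work is to reduce an infinite stream to instances of bounded length whose ranks add up to $O(d)$.

We divide the rows into classes by the order of magnitude of $a^\top G^+a$, where $a$ is the integer vector and $G$ is the Gram matrix when it arrives.
Infinitely many classes may occur, and each may receive infinitely many rows and have rank $d$.
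Integrality restricts them in two ways.
First, the sensitivities at arrival within one class have a bounded sum over the entire stream.
This builds on a determinant argument of Woodruff and Yasuda~\cite{WY22}, and it lets us round each class to boundedly many rows.
Second, at every moment the \emph{numerical} ranks of all classes add up to less than $6d$.
Otherwise Siegel's pigeonhole argument would give a small integer relation among vectors whose lengths are too different to cancel.

To benefit from the second property, all decisions are made on low-rank approximations of the rows, which we call \emph{shadows}.
They are maintained with a ridge test as in~\cite{CMP16} and a spectral truncation reminiscent of Frequent Directions~\cite{L13}.
The output consists of the true rows.

Section~\ref{sec:reducer} treats streams of bounded length.
Section~\ref{sec:sens} proves the two properties of classes, and Section~\ref{sec:stream} assembles the algorithm.
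Section~\ref{sec:lower} proves the lower bound.

\section{Preliminaries}

\textbf{Matrix Notation:}
We write $|x|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms.
The pseudoinverse of $N$ is $N^+$.
The expression $\pm S\preceq N$ means $-N\preceq S\preceq N$.
If $N\succeq0$ and the range of the symmetric matrix $S$ lies in that of $N$, we put $[S]_N=(N^+)^{1/2}S(N^+)^{1/2}$.

\begin{definition}[$b$-bit Stream]
A $b$-bit stream, $b\ge1$, is a sequence of pairs $(\omega_t,a_t)$ with $\omega_t>0$, $a_t\in\Z^d\setminus\{0\}$ and $\|a_t\|_\infty\le2^b$.
Its $t$-th row is $\sqrt{\omega_t}\,a_t$, and $G_t=\sum_{i\le t}\omega_ia_ia_i^\top$.
\end{definition}

\begin{definition}[Coreset for SVD]
For $\epsilon\in(0,1)$, vectors $c_1,\dots,c_m$ form an $\epsilon$-coreset at time $t$ if $\pm(\sum_jc_jc_j^\top-G_t)\preceq\epsilon G_t$.
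They are a weighted subset of the input if each is a multiple of an input row.
\end{definition}

This is the hyperplane condition, since $z^\top G_tz$ is the sum of squared distances to the hyperplane with unit normal $z$.
For integer points, affine hyperplanes are handled as usual by appending a coordinate $1$.

On the range of $G_t$ define the norm $\|x\|_t=(x^\top G_t^+x)^{1/2}$.
It is the least number such that $|x^\top z|\le\|x\|_t(z^\top G_tz)^{1/2}$ for all $z$.
Hence it is non-increasing in $t$, and
\begin{equation}\label{eq:norm}
xx^\top\preceq\|x\|_t^2\,G_t,\qquad \pm(xx^\top-yy^\top)\preceq\|x-y\|_t\,\|x+y\|_t\,G_t .
\end{equation}
The second inequality in the next fact is essentially Lemma 4.3 of~\cite{GKPZZ26}.

\begin{fact}\label{fact:contract}
If $S'=\Pi S\Pi^\top$ and $N'\succeq\Pi N\Pi^\top$ are $d\times d$, then $\|[S']_{N'}\|_F\le\|[S]_N\|_F$ and $\tr\exp[S']_{N'}\le d+\tr\exp[S]_N$.
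\end{fact}
\begin{proof}
We have $[S']_{N'}=J[S]_NJ^\top$ for $J=(N'^+)^{1/2}\Pi N^{1/2}$, and $\|J\|\le1$.
This gives the first claim.
By Courant--Fischer, if the $i$-th largest eigenvalue of $[S']_{N'}$ is positive, it is at most that of $[S]_N$.
Each remaining eigenvalue contributes at most $1$ to the trace.
\end{proof}

\begin{fact}[Corollary 3.3 and Lemma 4.3 of~\cite{T12}]\label{fact:lieb}
For symmetric $S$ and $Y$, $\frac12\tr e^{S+Y}+\frac12\tr e^{S-Y}\le\tr e^{S+Y^2/2}$.
\end{fact}

\section{Coreset Construction}\label{sec:reducer}

This section describes a data structure, the \emph{reducer}, for inputs of bounded length.
It stores items, each with a vector $x_i\in\R^d$, an initial weight $v_i\in(0,1]$, a level $h_i\ge0$, and a current weight $w_i=2^{h_i}v_i$.
It also keeps the matrices
\[
A=\sum_{\text{inserted}}v_ix_ix_i^\top,\qquad B=\sum_{\text{stored}}w_ix_ix_i^\top,\qquad C=\sum_{\text{stored}}h_iw_ix_ix_i^\top .
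\]
Given a bound $N$, put $R=\log_2((2d+1)(N+1))$, $\beta=8R/\epsilon$, and
\[
\Phi=\tr\exp[\beta(B-A)-C]_A+\tr\exp[-\beta(B-A)-C]_A+\sum_{\text{stored}}2^{h_i}.
\]
There are three operations.
\begin{itemize}
\item \textsc{Insert}$(x,v)$ adds an item of level $0$.
\item \textsc{Map}$(\Pi)$ replaces every $x_i$, stored or not, by $\Pi x_i$. Thus $A$ becomes $\Pi A\Pi^\top$, and likewise for $B$ and $C$.
\item \textsc{Reduce} takes two stored items whose \emph{scores} $w_ix_i^\top A^+x_i$ are at most $1/(4\beta^2)$. It deletes one and raises the level of the other by $1$, choosing the option with smaller $\Phi$.
\end{itemize}

\begin{theorem}\label{thm:reducer}
During any sequence of operations with at most $N$ calls to \textsc{Insert} and \textsc{Map},
\[
\pm(B-A)\preceq\tfrac\epsilon3A\qquad\text{and}\qquad\sum_{\text{stored}}w_i\le2^R .
\]
If more than $9\beta^2r$ items are stored, where $r\ge\max(1,\rank A)$, then \textsc{Reduce} can be applied.
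\end{theorem}
\begin{proof}
We show by induction that $\Phi\le2^R$.
Initially $\Phi=2d$.
An insertion increases $A$ and changes neither $B-A$ nor $C$.
By Fact~\ref{fact:contract}, each \textsc{Insert} or \textsc{Map} therefore adds at most $2d+1$ to $\Phi$.
It remains to see that \textsc{Reduce} does not increase $\Phi$.

Call the two items $1$ and $2$, and let $y_i=\sqrt{w_i}(A^+)^{1/2}x_i$.
For a uniform random sign $\xi$, multiply their weights by $1+\xi$ and $1-\xi$.
This selects one of the two options at random.
The last term of $\Phi$ is unchanged in expectation.
Each exponent changes by
\[
\xi Y-y_1y_1^\top-y_2y_2^\top,\qquad\text{where } Y=c_1y_1y_1^\top-c_2y_2y_2^\top,\quad c_i=\pm\beta-h_i-1 .
\]
By induction $h_i\le R$, so $|c_i|\le2\beta$.
Hence $Y^2/2\preceq\sum_ic_i^2|y_i|^2y_iy_i^\top\preceq\sum_iy_iy_i^\top$.
By Fact~\ref{fact:lieb} and the monotonicity of $\tr\exp$, neither trace increases in expectation.
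So the better option does not increase $\Phi$.

From $\Phi\le2^R$ we get $\sum w_i\le2^R$, $C\preceq RB$, and $\pm\beta(B-A)-C\preceq RA$.
Thus $\pm(B-A)\preceq\frac\epsilon8(A+B)$.
This gives $B\preceq\frac97A$ and then the first claim.
Finally, the scores sum to $\tr[B]_A\le2r$.
Fewer than $8\beta^2r$ of them exceed $1/(4\beta^2)$, which leaves at least two eligible items.
\end{proof}

\section{Bounding Sensitivity}\label{sec:sens}

We now turn to the structure of $b$-bit streams.
For a sufficiently large absolute constant $K_0$, set
\[
K=\lceil K_0db/\epsilon\rceil,\qquad\Lambda=2^K,\qquad\eta=K^{-10},\qquad\gamma=K^{-15},\qquad\gamma_0=K^{-17}.
\]

\begin{definition}[Class and Sensitivity]
The \emph{class} of row $t$ is the integer $s$ with $\Lambda^{-s-1}<\|a_t\|_t\le\Lambda^{-s}$.
Its \emph{normalized vector} is $x_t=a_t/\|a_t\|_t$, and its \emph{sensitivity at arrival} is $u_t=\omega_t\|a_t\|_t^2\in(0,1]$.
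We write $G_t^{(s)}$ for the sum of $u_ix_ix_i^\top$ over the rows $i\le t$ of class $s$.
\end{definition}

Then $G_t=\sum_sG_t^{(s)}$, and $\|x_i\|_t\le1$ for $i\le t$.
In class $s$ we have $x_i=\theta_ia_i$ with $\Lambda^s\le\theta_i<\Lambda^{s+1}$.

Call a sequence $x_1,\dots,x_k$ \emph{fresh} if for every $i$ there is a $z_i$ with $(x_i^\top z_i)^2>\sum_{j<i}(x_j^\top z_i)^2$.
The next proof adapts that of Theorem 1.5 in~\cite{WY22}.

\begin{lemma}\label{lem:fresh}
A fresh sequence of normalized vectors from one class has length less than $K^2$.
\end{lemma}
\begin{proof}
Suppose it has length $k=K^2$.
After dividing by $\Lambda^s$ we may assume $1\le\theta_i<\Lambda$.
Let $r$ be the dimension of the span, and keep only $r$ coordinates onto which the span projects injectively.
The sequence stays fresh.
Call $x_i$ \emph{new} if it is outside the span of its predecessors.
Let $T$ be the sum of $x_ix_i^\top$ over the $r$ new vectors.
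By integrality, $\det T\ge1$.

Add the remaining terms $x_ix_i^\top$ to $T$ in order.
For each such $i$ we can modify $z_i$ to be orthogonal to all later new vectors without changing its products with $x_1,\dots,x_i$.
Just before $x_i$ is added we then have $(x_i^\top z_i)^2>z_i^\top Tz_i$.
So $x_i^\top T^{-1}x_i>1$, and the addition at least doubles $\det T$.
Hadamard's inequality gives $2^{k-r}\le(k\Lambda^24^b)^r$.
Hence $k\le d(1+\log_2k+2K+2b)\le4dK<K^2$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:mass}
The sensitivities $u_t$ in one class sum to at most $4K^2$ over the whole stream.
\end{lemma}
\begin{proof}
Take any finite set of rows of the class, and select each row $t$ independently with probability $u_t/2$.
Let $z_t=G_t^+x_t$.
Then $x_t^\top z_t=1$ and $\sum_{j<t}u_j(x_j^\top z_t)^2\le z_t^\top G_tz_t=1$.
By Markov's inequality, with probability at least $1/2$ the sum of $(x_j^\top z_t)^2$ over the selected $j<t$ is less than $1$.
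This event is independent of whether $t$ is selected.
The selected rows for which it holds form a fresh sequence, of expected length at least $\sum u_t/4$.
Apply Lemma~\ref{lem:fresh}.
\end{proof}

We next compare different classes at the same time $t$.

\begin{lemma}\label{lem:siegel}
For $s\in\Z$, let $S_s\subseteq\{a_1,\dots,a_t\}$.
Suppose each member of $S_s$ has $\|\cdot\|_t\le\Lambda^{-s}$, and each nontrivial integer combination of $S_s$ has $\|\cdot\|_t\ge\Lambda^{-s-2}$.
Then $\sum_s|S_s|<6d$.
\end{lemma}
\begin{proof}
Otherwise we can choose $2d$ vectors from sets whose indices are congruent modulo $3$.
Let $Q=4d\,2^b$.
There are $(Q+1)^{2d}$ combinations of these vectors with coefficients in $\{0,\dots,Q\}$, and they take at most $(Q^2+1)^d$ values.
Two coincide, so there is a nontrivial integer relation with coefficients in $[-Q,Q]$.
Let $s$ be the smallest index that appears in it.
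The part from $S_s$ has norm at least $\Lambda^{-s-2}$, while the rest has norm at most $2dQ\Lambda^{-s-3}$.
This forces $\Lambda\le8d^22^b$, which is false.
\end{proof}

The first consequence is the bound on numerical ranks.

\begin{lemma}\label{lem:rank}
For each $s$, let $X_s$ consist of fewer than $K^2$ normalized vectors of class $s$ that arrived by time $t$.
If $[\sum_{x\in X_s}xx^\top]_{G_t}$ has at least $r_s$ eigenvalues $\ge\gamma_0^2$, then $\sum_sr_s<6d$.
\end{lemma}
\begin{proof}
Measure distance and volume in $\|\cdot\|_t$, and choose $r_s$ vectors of $X_s$ that span the largest volume.
The squared distances from $X_s$ to any subspace of dimension $r_s-1$ sum to at least $\gamma_0^2$, so one of these distances is at least $\gamma_0/K$.
By maximality, each chosen vector is at distance at least $\gamma_0/K\ge1/\Lambda$ from the span of the other chosen vectors.
A nontrivial integer combination $\sum c_ia_i=\sum(c_i/\theta_i)x_i$ of the corresponding integer vectors thus has norm at least $\Lambda^{-s-2}$.
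Also $\|a_i\|_t\le\|a_i\|_i\le\Lambda^{-s}$.
Apply Lemma~\ref{lem:siegel}.
\end{proof}

The second consequence lets us forget any number of classes at once.
Say that a class has \emph{faded} at time $t$ if $\|x_i\|_t\le2\gamma$ for all its rows $i\le t$.

\begin{lemma}\label{lem:faded}
The sum of $G_t^{(s)}$ over all faded classes is $\preceq\frac\epsilon3G_t$.
\end{lemma}
\begin{proof}
For a nonempty faded class $s$, let $\mu_s=\max_i\|x_i\|_t\in(0,2\gamma]$.
By~\eqref{eq:norm} and Lemma~\ref{lem:mass}, $G_t^{(s)}\preceq4K^2\mu_s^2G_t$.
Fix $j\ge0$.
If $\Lambda^{-j-1}<\mu_s\le\Lambda^{-j}$, the row attaining the maximum has $\Lambda^{-s-j-2}<\|a_i\|_t\le\Lambda^{-s-j}$.
Lemma~\ref{lem:siegel}, with $S_{s+j}=\{a_i\}$, shows that fewer than $6d$ classes are of this kind.
Hence $\sum_s\mu_s^2\le6d(4\gamma^2+\sum_{j\ge1}\Lambda^{-2j})\le30d\gamma^2$.
Finally, $120dK^2\gamma^2\le\epsilon/3$.
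\end{proof}

\section{Streaming Algorithm}\label{sec:stream}

Algorithm~\ref{alg:main} stores $G=G_t$ and a \emph{record} for some of the classes.
A record holds a matrix $H\succeq0$ whose range contains the shadows, the rounding errors $D\in\R^{d\times d}$ and $e\in\R$, and a reducer with $N=6K^{12}$.
For this $N$ we have $2^R\le K^{13}$ and $\beta=O(\epsilon^{-1}\log K)$.
A class may lose its record and later receive a new one.

\begin{algorithm}[ht]
\caption{Input: $\epsilon\in(0,1)$, $b$, and a $b$-bit stream in $\R^d$}\label{alg:main}
\begin{algorithmic}[1]
\State $G\gets0$
\For{each pair $(\omega,a)$ in the stream}
  \State $G\gets G+\omega aa^\top$; compute the class $s$, normalized vector $x$ and sensitivity $u$
  \State open the record of class $s$ (if there is none, create one with $H=D=0$, $e=0$, and no items)
  \State $y\gets(H+\gamma^2G)^+x$
  \If{$x^\top y>1$}
     \State $H\gets H+xx^\top$, \ $\tilde x\gets x$ \Comment{$x$ is a \emph{pivot}}
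  \Else
     \State $\tilde x\gets Hy$ \Comment{in both cases $\tilde x$ is the \emph{shadow}}
  \EndIf
  \If{$u\ge\eta$}
     \State $v\gets u$
  \Else
     \State choose $v\in\{0,\eta\}$ minimizing $\|[D+(v-u)\tilde x\tilde x^\top]_H\|_F^2+(e+v-u)^2$\label{line:round}
  \EndIf
  \State $D\gets D+(v-u)\tilde x\tilde x^\top$, \ $e\gets e+v-u$
  \If{$v>0$}
     \State \textsc{Insert}$(\tilde x,v)$, and attach $x$ to the item
  \EndIf
  \For{each record}
     \While{$Hz=\lambda Gz$ for some $z$ with $z^\top Gz=1$ and some $0<\lambda<\gamma_0^2$}
        \State $\Pi\gets I-Gzz^\top$; \ $H\gets\Pi H\Pi^\top$; \ $D\gets\Pi D\Pi^\top$; \ \textsc{Map}$(\Pi)$ \Comment{a \emph{truncation}}
     \EndWhile
     \If{$H=0$}
        \State delete the record and its items
     \EndIf
  \EndFor
  \If{more than $54\beta^2d$ items are stored in total}
     \State \textsc{Reduce} in a record with more than $9\beta^2\rank H$ items\label{line:reduce}
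  \EndIf
  \State \textbf{output} $\sqrt{w_i}\,x_i$ for each stored item, where $x_i$ is its attached vector
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Main Theorem]\label{thm:main}
After every row of a $b$-bit stream, Algorithm~\ref{alg:main} outputs an $\epsilon$-coreset that is a weighted subset of the input.
It stores $O(dm)$ numbers and performs $O(d^3+dm)$ arithmetic operations per row, where $m=54\beta^2d=O(d\epsilon^{-2}\log^2(db/\epsilon))$.
\end{theorem}

For the analysis, imagine that each truncation is applied to the shadows of all earlier rows of the class, including those that were discarded.
Attached vectors never change.
We first check that shadows stay close to their rows.

\begin{lemma}\label{lem:shadow}
Over the whole stream, each class has fewer than $K^2$ pivots and fewer than $K^2$ truncations.
At every time $t$, each of its rows satisfies $\tilde x\tilde x^\top\preceq H$ and $\|x-\tilde x\|_t\le2\gamma$, where $H=0$ if the class has no record.
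Moreover $H\preceq H^\circ$, where $H^\circ$ is the sum of $xx^\top$ over the pivots of the class so far.
\end{lemma}
\begin{proof}
In a truncation put $p=Gz$, so that $\|p\|_t=1$.
Expanding gives $\Pi H\Pi^\top=H-\lambda pp^\top$.
This matrix is positive semidefinite and annihilates $z$, so the rank of $H$ drops.
Hence truncations never outnumber pivots, and after $j$ truncations
\[
H\preceq H^\circ\preceq H+j\gamma_0^2G .
\]
As long as there have been fewer than $K^2$ pivots, this gives $H^\circ\preceq H+\gamma^2G$.
The next pivot then satisfies
\[
(x^\top y)^2>x^\top y=y^\top(H+\gamma^2G)y\ge y^\top H^\circ y .
\]
So the pivots form a fresh sequence, and by Lemma~\ref{lem:fresh} their number never reaches $K^2$.

A pivot starts with $\tilde x=x$ and $\tilde x\tilde x^\top\preceq H$.
Any other row has $y^\top Hy+\gamma^2y^\top Gy\le1$.
It therefore starts with $\tilde x\tilde x^\top\preceq(y^\top Hy)H\preceq H$ and $\|x-\tilde x\|_t=\|\gamma^2Gy\|_t\le\gamma$.
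The relation $\tilde x\tilde x^\top\preceq H$ survives later pivots and truncations.
A truncation moves $\tilde x$ by $(z^\top\tilde x)p$, whose norm is at most $(z^\top Hz)^{1/2}<\gamma_0$.
Norms do not increase with time, so $\|x-\tilde x\|_t\le\gamma+K^2\gamma_0=2\gamma$.
\end{proof}

Next we show that rounding leaves each reducer an input of bounded length.

\begin{lemma}\label{lem:round}
In each record, $\pm D\preceq3K^{-2}G$, and there are at most $N$ calls to \textsc{Insert} and \textsc{Map}.
\end{lemma}
\begin{proof}
The range of $D$ lies in that of $H$, by Lemma~\ref{lem:shadow}.
Let $\Psi=\|[D]_H\|_F^2+e^2$.
By Fact~\ref{fact:contract}, neither an increase of $H$ nor a truncation increases $\Psi$.
Suppose Line~\ref{line:round} chose $v=\eta$ with probability $u/\eta$.
Then $v-u$ would have mean $0$ and variance at most $u\eta$.
Since $\|[\tilde x\tilde x^\top]_H\|_F\le1$, the expected increase of $\Psi$ would be at most $2u\eta$.
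The actual choice is at least as good, so Lemma~\ref{lem:mass} gives $\Psi\le8K^2\eta=8K^{-8}$.

It follows that $\pm D\preceq3K^{-4}H\preceq3K^{-4}H^\circ\preceq3K^{-2}G$.
Also $\sum v=\sum u+e\le5K^2$, and each inserted item has $v\ge\eta$.
So there are at most $5K^{12}$ insertions, and there are fewer than $K^2$ maps.
\end{proof}

\begin{lemma}\label{lem:space}
After the truncations of each update, the ranks $r_s$ of the matrices $H$ sum to less than $6d$.
Line~\ref{line:reduce} can always be executed, and at most $m$ items are stored after each update.
\end{lemma}
\begin{proof}
After the truncations, $[H]_G$ has $r_s$ eigenvalues $\ge\gamma_0^2$, and so $[H^\circ]_G$ has at least as many.
Lemma~\ref{lem:rank}, applied to the pivots, gives $\sum r_s<6d$.
If more than $54\beta^2d$ items are stored, some record holds more than $9\beta^2r_s$ of them.
Its shadows lie in the range of $H\ne0$, so Theorem~\ref{thm:reducer} allows \textsc{Reduce}.
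An update inserts at most one item, and \textsc{Reduce} removes one.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix a time $t$ and a class $s$ that has a record.
Let $B^{(s)}=\sum w_ix_ix_i^\top$ be its contribution to the output.
The matrices of its reducer are
\[
B=\sum_{\text{stored}}w_i\tilde x_i\tilde x_i^\top,\qquad A=D+\sum u_i\tilde x_i\tilde x_i^\top .
\]
The last sum may be taken over all rows of the class, because rows from earlier records have shadow $0$.
By~\eqref{eq:norm} and Lemma~\ref{lem:shadow}, $\pm(x_ix_i^\top-\tilde x_i\tilde x_i^\top)\preceq5\gamma G_t$.
Using $\sum w_i\le K^{13}$, $\sum u_i\le4K^2$ and Lemma~\ref{lem:round}, we obtain
\[
\pm(B^{(s)}-B)\preceq5K^{-2}G_t,\qquad\pm(A-G_t^{(s)})\preceq4K^{-2}G_t .
\]
Theorem~\ref{thm:reducer} now gives $\pm(B^{(s)}-G_t^{(s)})\preceq\frac\epsilon3G_t^{(s)}+11K^{-2}G_t$.
There are fewer than $6d$ records.
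A class without a record has all shadows equal to $0$, so it has faded, and Lemma~\ref{lem:faded} applies.
The total error is at most $(\frac\epsilon3+66dK^{-2}+\frac\epsilon3)G_t\preceq\epsilon G_t$.

For the space, each item takes $O(d)$ numbers and $G$ takes $d^2$.
The matrices $H,D,A,B,C$ of a record have their ranges in a common space of dimension $r_s$.
We store a basis of that space and five $r_s\times r_s$ matrices.
Over all records this is $O(d\sum r_s)=O(d^2)$ numbers.

For the time, note that an update adds a matrix of rank one to $G$, and at most one such matrix to $H$.
By Courant--Fischer, at least $r_s-1$ eigenvalues of $[H]_G$ stay $\ge\gamma_0^2$, and the rank is at most $r_s+1$.
So each record is truncated at most twice per update.
Computing $G^+$ and $y$ costs $O(d^3)$.
The remaining matrix work, including the evaluation of both potentials, costs $O(d^2r_s)$ per record.
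Mapping a shadow costs $O(d)$.
The scores can also be updated in $O(d)$ time per item.
Inserting a vector in the range of $A$ changes them by the Sherman--Morrison formula.
A truncation with $p=Gz$ in the range of $A$ lowers $\tilde x^\top A^+\tilde x$ by $(\tilde x^\top A^+p)^2/(p^\top A^+p)$.
If the inserted vector or $p$ is outside the range, the existing scores do not change.
The total is $O(d^3+dm)$.
\end{proof}

\section{Lower Bound}\label{sec:lower}

In this section an algorithm \emph{retains} a set of input rows, and its coreset must be a weighted subset of that set.
A row that leaves the set never returns.
Computation and all other memory are unlimited.
Notation is local to the section.

\begin{theorem}\label{thm:lower}
There is a constant $c>0$ such that the following holds.
Let $d\ge2$ and $\epsilon\le1/2$, and let $L$ be a positive integer with $L^3\log d\le c\,\epsilon^2d$.
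For some $b=(L/\epsilon)^{O(L)}\log d$, every deterministic algorithm that maintains an $\epsilon$-coreset of $b$-bit streams retains $\Omega(dL^2/\epsilon^2)$ rows on some stream with all $\omega_t=1$.
\end{theorem}

Theorem~\ref{thm:introlower} follows by taking $L=\Theta(\log b/\log\log b)$ and $L=\Theta((d/\log d)^{1/3})$.
The proof is a recursion of depth $L$.
At each level the algorithm either incurs new error or gives up part of its memory, as in the quantile lower bound of Cormode and Vesel\'y~\cite{CV20}.

Let $k$ be the largest multiple of $8$ with $(L+1)(k+1)\le d$, and set
\[
\xi=16\epsilon/L,\qquad\sigma=1000\xi,\qquad h=\lfloor k/\sigma^2\rfloor,\qquad\nu=\lceil200/\xi^2\rceil .
\]
We may assume $\sigma\le1$, since $d$ rows are always necessary.
Taking $c$ small makes $d$ and $k\xi^2/\log d$ larger than any given constant.
In particular $k\le h$, $hL\le d^2$ and $\nu\le d$.
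For $k\times k$ matrices define
\[
\cZ=\{Z:0\preceq Z\preceq\tfrac2kI,\ \tr Z=1\},\qquad\psi(W)=\min_{Z\in\cZ}k\tr(ZW).
\]
Thus $\psi(W)$ is twice the sum of the $k/2$ smallest eigenvalues of $W$.
The first lemma says that $h$ Gaussian vectors are very unlikely to give a flat spectrum.

\begin{lemma}\label{lem:flat}
Fix $\mu_1,\dots,\mu_h\ge0$, and let $W=\sum\mu_ig_ig_i^\top$ with independent $g_i\sim N(0,I_k/k)$.
The probability that both $\tr W\le1+\xi$ and $\psi(W)\ge1-12\xi$ is $e^{-\Omega(k^2)}$.
\end{lemma}
\begin{proof}
Split the coordinates into two halves, and let $X_1,X_2$ be the corresponding halves of the matrix with columns $g_i$.
With $F=\mathrm{diag}(\mu)X_2^\top$, the blocks of $W$ include $W_{12}=X_1F$ and $W_{22}=X_2F$.
Suppose the event occurs.
Taking $kZ=\left(\begin{smallmatrix}I&-U\\-U^\top&I\end{smallmatrix}\right)$ for the best orthogonal $U$ gives
\begin{equation}\label{eq:off}
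2\|W_{12}\|_*\le\tr W-\psi(W)\le13\xi .
\end{equation}
The quantity $\tr W-\psi(W)$ is also the total distance of the eigenvalues from their median, and the median is at least $\psi(W)/k\ge0.98/k$.
So at most $k/4$ eigenvalues are below $1/(2k)$.
Hence $y^\top W_{22}y\ge|y|^2/(2k)$ on a subspace of dimension $k/4$.

Except with probability $e^{-\Omega(kh)}$, we have $\|X_2\|_F^2\le h$, which is twice its mean.
Then $|X_2^\top y|\le3|y|/\sigma$ on a subspace of codimension $k/8$.
Since $y^\top W_{22}y\le|X_2^\top y||Fy|$, the matrix $F$ has $k/8$ singular values $\ge\sigma/(6k)$.

Now condition on any $X_2$ for which $F$ has this property.
Restricting to those singular directions gives $\|X_1F\|_*\ge\frac{\sigma}{6k}\|X'\|_*$, where $X'$ is a $\frac k2\times\frac k8$ matrix of independent $N(0,1/k)$ entries.
The expected least singular value of $X'$ is at least $\sqrt{1/2}-\sqrt{1/8}$ (Gordon's bound, see~\cite{V12}), so $\mathbb{E}\|X'\|_*\ge k/23$.
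The norm $\|X'\|_*$ is a $1$-Lipschitz function of standard Gaussians, so it is at least $k/25$ except with probability $e^{-\Omega(k^2)}$.
In that case $2\|W_{12}\|_*\ge\sigma/75>13\xi$, which contradicts~\eqref{eq:off}.
\end{proof}

\begin{lemma}\label{lem:gauss}
Let $\Gamma_1,\dots,\Gamma_\nu$ be independent $k\times k$ matrices of independent $N(0,1/k)$ entries.
Let $Z_j\in\cZ$, and a list $V_j$ of at most $d^2$ vectors in the unit ball, be functions of $\Gamma_1,\dots,\Gamma_{j-1}$.
With positive probability all of the following hold.
\begin{enumerate}
\item[(a)] $\|\Gamma_j\|\le3$ for all $j$.
\item[(b)] $\sum_j\Gamma_jZ_j\Gamma_j^\top\succeq(1-\xi)\nu I/k$.
\item[(c)] For any at most $h$ of the vectors $y=\Gamma_jv$ with $v\in V_j$, there is a single $Z\in\cZ$ with $k\,y^\top Zy\le1-10\xi$ for all of them.
\end{enumerate}
\end{lemma}
\begin{proof}
By the standard Gaussian tail bounds, (a) fails with probability at most $\nu e^{-k/2}$.
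Also $|\Gamma_jv|^2\le1+\xi$ for all $j$ and $v\in V_j$, except with probability $\nu d^2e^{-k\xi^2/8}$.

For (b), fix a unit vector $y$.
Given the past, $k\,y^\top\Gamma_jZ_j\Gamma_j^\top y$ is distributed as $g^\top Z_jg$ for a standard Gaussian $g$, and $\mathbb{E}\,e^{\theta(g^\top Z_jg-1)}\le e^{4\theta^2/k}$ for $|\theta|\le k/8$.
So the average over $j$ is within $\xi/2$ of $1$, except with probability $2e^{-\nu k\xi^2/64}\le2e^{-3k}$.
A union bound over a $\frac14$-net of the sphere, of size $9^k$, gives (b).

Suppose these events hold and (c) fails for some choice of vectors.
By the minimax theorem, some convex combination $W$ of their outer products has $\psi(W)>1-10\xi$.
Also $\tr W\le1+\xi$.
Round the coefficients down to multiples of $d^{-4}$, and write the result as $\sum_j\Gamma_jB_j\Gamma_j^\top$, where $\sum_j\rank B_j\le h$.
Then round the eigenvalues of each $B_j$ down in the same way.
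The resulting matrix $W'\preceq W$ has $\|W-W'\|_*\le18hd^{-4}\le\xi$.
So $\tr W'\le1+\xi$ and $\psi(W')\ge1-12\xi$.

The matrix $W'$ is described by the positions of the vectors in the lists, the rounded coefficients, and the rounded eigenvalues.
There are $d^{O(h)}$ descriptions.
Fix one, padding the lists with zeros if necessary.
Then $B_j$ and an orthonormal eigenbasis for it are determined before $\Gamma_j$ is drawn.
The images of these eigenvectors under the $\Gamma_j$ are therefore independent $N(0,I/k)$ vectors, and Lemma~\ref{lem:flat} applies.
The total probability is at most $d^{O(h)}e^{-\Omega(k^2)}$.
This is small because $h\log d/k^2\le\log d/(k\sigma^2)$ is small.
\end{proof}

We now describe what the adversary maintains.

\begin{definition}[Witness]
A \emph{witness} of value $\alpha$ and size $M$ for a finite stream is a pair of linear maps, $P$ into $\R^k$ and $q$ into $\R$, such that:
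\begin{enumerate}
\item $|Pa|\le|q(a)|$ for each row $a$ that is retained at the end;
\item summing over all rows, $\sum q(a)^2\le1$ and $\sum(Pa)(Pa)^\top\succeq\alpha Z$ for some $Z\in\cZ$;
\item $\|P\|$, $\|q\|$ and the number of rows are at most $M$, and every row has $|a|\le M$ and $|q(a)|\ge1/M$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:witness}
Let $0\le\ell\le L$, and consider any deterministic rule that retains at most $hL/4$ rows.
There is a stream in $\Z^{(\ell+1)(k+1)}$ with a witness of size $M_\ell=d^{10(10\nu)^\ell}$ and value $(1+\xi)^{\ell-2\mu/h}$, where $\mu$ is the largest number of its rows retained at one time.
\end{lemma}
\begin{proof}
For $\ell=0$ use the rows $(e_i,1)$ for $i\le k$, with $P(x,y)=x/\sqrt k$ and $q(x,y)=y/\sqrt k$.
This has value $1$.

For $\ell\ge1$ put $M=M_{\ell-1}$ and $\Theta=M^6$.
The stream has $\nu+1$ segments.
In segment $j$ we play a stream of level $\ell-1$, but present each row $a$ as
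\[
J_ja=\Big(\Theta^ja,\ -\sum_{i<j}\Theta^{j-i}T_ia\Big),
\]
where the matrices $T_i$ are defined next.
The way the rule treats these rows, starting from its current state, is again a deterministic rule.
So induction supplies the segment and a witness $(P_j,q_j)$ with matrix $Z_j$.
For $j\le\nu$ we then draw $\Gamma_j$, and let $T_j$ be the matrix of the map $a\mapsto(\Gamma_jP_ja,\,q_j(a))$ with entries rounded to multiples of $M^{-5}$.
All presented rows are integral.

Let $V_j$ list the vectors $P_ja/q_j(a)$ for the rows of segment $j$ that are retained at the end of that segment.
Fix an outcome of the $\Gamma_j$ that satisfies Lemma~\ref{lem:gauss}.
Then $\|T_j\|\le5M$.
Define
\[
(P^\circ,q^\circ)(x,y)=y+\sum_{i\le\nu}\Theta^{-i}T_ix,\qquad X(x,y)=\Theta^{-\nu-1}x .
\]
We have $(P^\circ,q^\circ)J_ja=\sum_{j\le i\le\nu}\Theta^{j-i}T_ia$.
On the last segment this vanishes, and $XJ_{\nu+1}a=a$.
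On a segment $j\le\nu$,
\begin{equation}\label{eq:read}
\big|(P^\circ,q^\circ)J_ja-(\Gamma_jP_ja,\,q_j(a))\big|\le2M^{-3},\qquad|XJ_ja|\le M^{-5}.
\end{equation}
Every segment has a witness of value $\alpha=(1+\xi)^{\ell-1-2\mu/h}\ge e^{-4}$.
We must reach the value $(1+\xi)\alpha$.

\emph{Case 1: at the end, at most $h$ rows of the first $\nu$ segments are retained.}
Take $Z$ from Lemma~\ref{lem:gauss}(c) for these rows, and set
\[
P=\frac{(kZ)^{1/2}P^\circ}{\sqrt{(\nu+2)(1-9\xi)}},\qquad q=\frac{q^\circ+q_{\nu+1}X}{\sqrt{\nu+2}} .
\]
The errors caused by~\eqref{eq:read} are $O(M^{-2})|q_j(a)|$, and $P$ vanishes on the last segment.
This gives condition 1 and $\sum q^2\le1$.
Now use $(x+e)(x+e)^\top\succeq(1-\xi)xx^\top-ee^\top/\xi$, together with~\eqref{eq:read} and Lemma~\ref{lem:gauss}(b).
The outer products of the images under $P^\circ$ sum to at least
\[
(1-\xi)^2\alpha\nu I/k-4\nu M^{-5}I/\xi\ \succeq\ (1-3\xi)\alpha\nu I/k .
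\]
So the value is at least $\frac{(1-3\xi)\nu}{(1-9\xi)(\nu+2)}\alpha\ge(1+\xi)\alpha$.

\emph{Case 2: more than $h$ such rows are retained.}
They were retained throughout the last segment.
So at most $\mu-h$ rows of that segment were ever retained together, and its witness has value $(1+\xi)^2\alpha$.
Set
\[
P=\frac{P_{\nu+1}X}{\sqrt{1+\xi}},\qquad q=\frac{q_{\nu+1}X+q^\circ/M}{\sqrt{1+\xi}} .
\]
On the last segment this is the old witness, rescaled.
On a segment $j\le\nu$, by~\eqref{eq:read}, the numerator of $P$ has norm at most $M^{-4}$.
There the numerator of $q$ has absolute value between $|q_j(a)|/(2M)\ge M^{-2}/2$ and $2|q_j(a)|/M$.
Hence condition 1 holds, $\sum q^2\le(1+4\nu M^{-2})/(1+\xi)\le1$, and the value is $(1+\xi)\alpha$.

In both cases $\|P\|,\|q\|\le M$ and $|q|\ge M^{-3}$ on every row.
There are at most $(\nu+1)M$ rows, each of norm at most $M^{6\nu+10}$.
So condition 3 holds with size $M^{10\nu}=M_\ell$.
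\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $b=\lceil\log_2M_L\rceil=(L/\epsilon)^{O(L)}\log d$.
Suppose the algorithm never retains more than $hL/4=\Omega(dL^2/\epsilon^2)$ rows on $b$-bit streams.
Extend it to all integer streams by discarding everything once a larger entry appears.
Lemma~\ref{lem:witness} with $\ell=L$, padded with zero coordinates, gives a $b$-bit stream with a witness of value
$\alpha\ge(1+\xi)^{L/2}\ge e^{\xi L/4}>1+4\epsilon$.
If weights $w_a\ge0$ on the retained rows gave an $\epsilon$-coreset, then
\[
(1-\epsilon)\alpha\le\sum w_a|Pa|^2\le\sum w_a\,q(a)^2\le1+\epsilon .
\]
This is impossible for $\epsilon\le1/2$.
\end{proof}

\end{document}
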